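# On the number of collisions of equal hard discs and balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the largest number $\mathcal C(n,d)$ of elastic collisions among $n$ equal balls moving freely in $\mathbb R^d$. Burago and Ivanov found examples with about $2^{n/2}$ collisions for $d\ge 3$ and left open the planar case, where the known lower bound was cubic in $n$. We show that $n$ equal discs in the plane can collide $2^{\lceil n/2\rceil}-1$ times. The discs are arranged in layers, and their gaps follow the units of a deep rectifier network whose input is time. The same construction gives $\Omega(2^{(1-1/d)n})$ collisions in dimension $d$, which improves the base of the exponential for every $d\ge3$. A second construction gives $2^{\Omega(\sqrt d\,n)}$ collisions for large fixed $d$, and $n^{(1/4-o(1))n}$ collisions in dimension $O(\log^2 n)$. In particular, no exponential upper bound holds uniformly in the dimension.

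## 1 Introduction

A finite cloud of hard balls in empty space is expected to disperse after few collisions. The reasoning is that every collision pushes two balls apart, and no wall sends them back. On a line this reasoning is sound, and $n$ equal balls collide at most $\binom n2$ times.

The situation in higher dimensions has a long history. Answering a question of Sinai, Vaserstein (1979) and Galperin (1981) proved that the number of collisions is finite. Burago, Ferleger and Kononenko (1998) obtained a bound independent of the initial state, which for equal balls is $2^{O(n^2\log n)}$ in every dimension. Burdzy (2022) reduced it to $2^{O(n\log n)}$ for fixed $d$.

Lower bounds have been harder to find. Burdzy and Duarte (2019) obtained $n^3/27$ collisions for $d\ge2$. Burago and Ivanov (2021) then obtained $2^{\lfloor n/2\rfloor}$ collisions for $d\geq 3$. Their construction needs balls with three nearly perpendicular contacts, so it does not apply to discs. As far as we know, these are the best growth rates proved so far, and it has remained open whether the planar number is polynomial.

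Here we answer this question with a construction that has an analogue in the theory of neural networks. Pascanu, Montúfar and Bengio (2013) observed that a layer of rectifiers can act as an *or* gate. If different input regions activate disjoint sets of units, then the outgoing weights can be chosen separately for each region, so that all regions look alike to the next layer. Whatever the next layer does is then repeated in each region, and the number of linear pieces is multiplied from layer to layer.

The motion of hard discs is a piecewise linear function of time, and its breakpoints are the collisions. Our layer is a slightly bent row of three discs. The middle disc is hit alternately from the two sides, and because of the bend both kinds of hit push it in the same transversal direction. The two contacts play the role of two rectifiers, and two angles play the role of their outgoing weights. We choose the angles so that the next row cannot tell the two kinds of hit apart. That row responds to each of them with two collisions of its own.

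The passage from such a layered model to actual balls follows Burago and Ivanov (2021). We take from them the use of small motions near a touching configuration, the rescaling that turns nearly right angles into one-way interactions, and the doubling mechanism for perpendicular contacts recalled in Example 2. The new ingredients are the bent row and the configurations of Section 5.

Section 2 defines the model and reduces the problem to one about piecewise linear functions. Section 3 treats a single layer. In Section 4 we stack the layers and prove the main result, Theorem 1. Section 5 deals with configurations that have many contacts per ball, and Section 6 discusses what remains open. The growth rates are worked out in Appendix A.

## 2 Preliminaries

**Definition 1.** Consider $n$ balls of unit mass and unit diameter in $\mathbb R^d$, with centres $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$. The *gap* of a pair $e=\{a,b\}$ is $G_e(x)=|x_a-x_b|-1$, and we write $N_e=\nabla G_e$. All gaps must be nonnegative. The velocity $v\in\mathbb R^{dn}$ is constant until a gap $G_e$ vanishes, when it is replaced by
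$$v-\langle v,N_e\rangle N_e .$$
Since $|N_e|^2=2$, this is a reflection and preserves $|v|$.

A motion is *regular* if it is defined for all times, has finitely many collisions in bounded time intervals, and these are non-grazing and occur one at a time. We denote by $\mathcal C(n,d)$ the largest number of collisions in a regular motion.

We use one fact from billiard theory: Lebesgue almost every initial state gives a regular motion (Alexander, 1975; see also Cornfeld, Fomin and Sinai, 1982, Chapter 6).

The rest of this section consists of three lemmas. The first describes how a collision affects the other gaps. Put $\Gamma_{ef}=\langle N_e,N_f\rangle$, and write $[g'](t)=g'(t+)-g'(t-)$ for the jump of a derivative.

**Lemma 1.** *When the pair $f$ collides at time $t$, we have $[G_e'](t)=\Gamma_{ef}\,|G_f'(t-)|$ for every pair $e$. Here $\Gamma_{ee}=2$, and $\Gamma_{ef}=0$ for disjoint pairs. If $e=\{a,b\}$ and $f=\{a,c\}$ with $b\neq c$, then $\Gamma_{ef}=\cos\angle x_bx_ax_c$.*

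*Proof.* We have $G_e'=\langle v,N_e\rangle$, and the collision adds $|G_f'(t-)|\,N_f$ to $v$. The only nonzero blocks of $N_{\{a,b\}}$ are $(x_a-x_b)/|x_a-x_b|$ in position $a$ and its negative in position $b$. ∎

This suggests an idealized model with constant coefficients, which need not be symmetric.

**Definition 2.** Let $E$ be a finite set and $A$ a real $E\times E$ matrix with $A_{ee}=2$. An *$A$-motion* on $I=[t_-,t_+]$ is a family of continuous piecewise linear functions $g_e\colon I\to[0,\infty)$, $e\in E$, each with finitely many zeros and positive at $t_\pm$, such that:

1. $A_{ef}=0$ whenever $e\ne f$ and $g_e,g_f$ have a common zero.
2. For every $e$ and every interior time $t$,
$$[g_e'](t)=\sum_{f:\;g_f(t)=0}A_{ef}\,|g_f'(t-)|. \tag{1}$$

Its *number of collisions* is the number of pairs $(e,t)$ with $g_e(t)=0$.

The second lemma says that these collisions survive small errors. Call a family of continuous functions $\gamma_e\colon I\to[0,\infty)$ a *$\delta$-perturbation* of the $A$-motion $g$ if the following hold.

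- At $t_-$, the values and derivatives of $\gamma$ are within $\delta$ of those of $g$.
- There are finitely many zeros, and no two functions vanish at the same time.
- Between these times all functions are $C^2$, with $|\gamma_e''|\le\delta$.
- At an interior zero $t$ of $\gamma_f$, each jump $[\gamma_e'](t)$ is $|\gamma_f'(t-)|$ times a number within $\delta$ of $A_{ef}$.

**Lemma 2.** *Let $g$ be an $A$-motion. If $\delta$ is small enough, then in every $\delta$-perturbation each $\gamma_e$ has as many zeros as $g_e$.*

*Proof.* Consider any sequence of perturbations with $\delta\to0$. Let $t_1<\dots<t_K$ be the times at which some $g_e$ vanishes, and choose
$$t_-=s_0<t_1<s_1<\dots<t_K<s_K=t_+.$$
Assume that $(\gamma,\gamma')\to(g,g')$ at $s_{i-1}$, which is true for $i=1$. Put $S=\{e: g_e(t_i)=0\}$. We show that eventually each $\gamma_e$ with $e\in S$ has exactly one zero in $[s_{i-1},s_i]$, that the others have none, and that $(\gamma,\gamma')\to(g,g')$ at $s_i$. The lemma then follows by induction.

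Let $w_e=g_e'(t_i-)$. Since zeros are isolated, $w_e<0$ for $e\in S$. Put
$$W=1+\max_e\Big(|w_e|+\sum_{f\in S}|A_{ef}w_f|\Big).$$
Fix $\rho>0$ such that $J=[t_i-\rho,t_i+\rho]$ lies in $(s_{i-1},s_i)$ and $g_e(t_i)>4\rho W$ for all $e\notin S$.

On $[s_{i-1},t_i-\rho]$ all $g_e$ are linear and positive. Since $|\gamma_e''|\le\delta$ until a zero occurs, eventually no zero occurs there, and $(\gamma,\gamma')\to(g,g')$ at $t_i-\rho$.

Call a zero in $J$ *expected* if it is the first zero in $J$ of some $\gamma_f$ with $f\in S$. As long as only expected zeros have occurred, say for the indices in $S(t)\subseteq S$, we have
$$\gamma_e'(t)=w_e+\sum_{f\in S(t)}A_{ef}|w_f|+o(1)\qquad\text{for all } e. \tag{2}$$
This follows by induction on $|S(t)|$. Indeed, by condition 1 of Definition 2, formula (2) shows that the next index $f\in S$ arrives with slope $w_f+o(1)$.

While (2) holds, all slopes are bounded by $W$, so no $\gamma_e$ with $e\notin S$ can reach zero in $J$. For $e\in S(t)$ the slope is $|w_e|+o(1)>0$, so $\gamma_e$ cannot vanish again. Hence there is no first unexpected zero, and (2) holds throughout $J$.

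For $e\in S$, the function $\gamma_e$ starts from $\rho|w_e|+o(1)$ and has slope $w_e+o(1)$ until it vanishes. It therefore vanishes at time $t_i+o(1)$. Comparing (2) with (1) gives $(\gamma,\gamma')\to(g,g')$ at $t_i+\rho$. On $[t_i+\rho,s_i]$ all $g_e$ are again linear and positive, so there are no further zeros and the convergence extends to $s_i$. ∎

**Definition 3.** Let $E$ be a set of pairs of $n$ balls, called *contacts*, with integer *levels* $\ell(e)$. The matrix $A$ is *realizable* in $\mathbb R^d$ if for all small $\varepsilon>0$ there is a configuration $x^\varepsilon$ such that:

1. The pairs in $E$ have gap zero, and all other pairs have positive gap.
2. The vectors $N_e(x^\varepsilon)$, $e\in E$, are linearly independent.
3. As $\varepsilon\to0$, we have $\varepsilon^{\ell(f)-\ell(e)}\,\Gamma_{ef}(x^\varepsilon)\to A_{ef}$ for all $e,f\in E$.

The limit in condition 3 is automatically zero when $\ell(f)>\ell(e)$. Thus higher levels do not act on lower ones, and the model is feedforward. Adding distant balls or unused dimensions preserves realizability.

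**Lemma 3.** *If $A$ is realizable by $n$ balls in $\mathbb R^d$, then $\mathcal C(n,d)$ is at least the number of collisions of any $A$-motion.*

*Proof.* Let $g$ be an $A$-motion and take $\delta$ from Lemma 2. Fix $\varepsilon$ such that the entries in condition 3 are within $\delta/2$ of their limits. By condition 2 there are $y,w\in\mathbb R^{dn}$ with
$$\langle N_e(x^\varepsilon),y\rangle=\varepsilon^{\ell(e)}g_e(t_-),\qquad \langle N_e(x^\varepsilon),w\rangle=\varepsilon^{\ell(e)}g_e'(t_-)\qquad(e\in E).$$

Now let $\eta\to0$, with implied constants depending on the data fixed so far. All states within $\eta^2$ of $(x^\varepsilon+\eta y,\eta w)$ have positive gaps. Choose one that gives a regular motion $x(t)$ when taken as the state at time $t_-$.

Since $|v|$ is conserved, $|v|=O(\eta)$ and $|x(t)-x^\varepsilon|=O(\eta)$ on $I$. So only pairs in $E$ can collide during $I$. Put
$$\gamma_e(t)=\frac{G_e(x(t))}{\eta\,\varepsilon^{\ell(e)}} .$$
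The initial values and derivatives of $\gamma$ are within $O(\eta)$ of those of $g$. Between collisions $\gamma_e''=O(|v|^2/\eta)=O(\eta)$. By Lemma 1, the jump coefficients are $\varepsilon^{\ell(f)-\ell(e)}\Gamma_{ef}(x(t))$, which are within $\delta/2+O(\eta)$ of $A_{ef}$. For small $\eta$, therefore, $\gamma$ is a $\delta$-perturbation of $g$, and Lemma 2 applies. ∎

## 3 One layer

Let us begin with balls on a line. Colliding balls exchange velocities, so their trajectories, after subtracting the diameters, form an arrangement of $n$ straight lines in space-time. The collisions are the vertices of this arrangement, and $\mathcal C(n,1)=\binom n2$. The next case is the question that concerns us.

**Problem 1.** Does $\mathcal C(n,2)$ grow at least exponentially with $n$?

A row of balls can collide more often if it is driven from outside. We call an externally caused jump in the derivative of a gap a *kick*. Negative kicks tend to close the gap.

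For $\ell\ge1$, let $T_\ell$ be the set of the $2^{\ell-1}$ odd multiples of $2^{-\ell}$ in $(0,1)$. These sets are pairwise disjoint. Put $U_\ell=T_1\cup\dots\cup T_\ell$ and $U_0=\emptyset$. On $(0,1)$ define
$$\varphi_\ell(t)=\operatorname{dist}(t,T_\ell),\qquad \psi_\ell(t)=\tfrac12\big(2^{-\ell}-\varphi_\ell(t)\big).$$
Then $\varphi_\ell$ has slopes $\pm1$ and zero set $T_\ell$, while $\psi_\ell\ge0$ has slopes $\pm\frac12$ and zero set $U_{\ell-1}$. Moreover,
$$\varphi_1(t)=\big|t-\tfrac12\big|,\qquad\varphi_{\ell+1}=\big|\varphi_\ell-2^{-\ell-1}\big|.$$
So the $\varphi_\ell$ are the successive layers of the absolute-value network of Pascanu et al. (2013, Section 5), with a single input.

For three balls in a straight row, the two contacts $e,e^*$ have $\Gamma_{ee^*}=-1$. The next proposition gives the kicks that keep a single contact, or a row, oscillating.

**Proposition 1.** *Let $\ell\ge1$, and add the kicks to the right side of (1).*

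1. *A single contact with gap $\varphi_\ell$ satisfies (1) if it receives the kick $-2$ at each time in $U_{\ell-1}$.*
2. *Two contacts $e,e^*$ with $A_{ee^*}=A_{e^*e}=-1$ and gaps $\varphi_\ell,\psi_\ell$ satisfy (1) if $e$ receives the kick $-\frac32$ at each time in $U_{\ell-1}$, and $e^*$ receives none.*

*Proof.* The jump of $\varphi_\ell'$ is $2$ on $T_\ell$, $-2$ on $U_{\ell-1}$, and zero elsewhere. This proves the first claim.

For the second, at a time in $T_\ell$ the contact $e$ collides with speed $1$, which gives the jumps $(2,-1)$ for $(e,e^*)$. At a time in $U_{\ell-1}$ the contact $e^*$ collides with speed $\frac12$, which gives $(-\frac12,1)$. With the kick this becomes $(-2,1)$. These are the jumps of $(\varphi_\ell',\psi_\ell')$. ∎

The row is kicked at the times $U_{\ell-1}$, and its middle ball is hit at the times $U_\ell$, which are more than twice as many. The hits are not alike, however. The impulse $q$ on the middle ball, measured along the row, is $1$ on $T_\ell$ and $-\frac12$ on $U_{\ell-1}$.

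Write $\operatorname{rect}(q)=\max\{0,q\}$. The contact $e$ carries the impulse $\operatorname{rect}(q)$, and $e^*$ carries $\operatorname{rect}(-q)$. Attach a third contact to the middle ball, one level higher, and bend the row so that this contact makes angles with cosines $-\alpha\varepsilon$ and $-\beta\varepsilon$ with $e$ and $e^*$. In the limit of Definition 3 it receives the kick
$$-\alpha\operatorname{rect}(q)-\beta\operatorname{rect}(-q).$$
The two rectifiers are never active together, so their weights can be tuned separately. For $\beta=2\alpha$, the kick equals $-\alpha$ at every time in $U_\ell$. This is the input that Proposition 1 requires at level $\ell+1$.

## 4 Multiple layers

Fix $n,d\ge2$. We list the balls $M_0,M_1$, followed for $j=1,2,\dots$ by the group
$$V_j,\quad P_{j,3},\dots,P_{j,d},\quad M_{j+1}.$$
We omit $V_1$ and keep only the first $n$ balls of the list. In the plane there are no balls $P_{j,i}$.

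The contacts are $\{M_0,M_1\}$ and the pairs joining $M_j$ to each ball of group $j$. They form a tree. We call the contacts $\{M_j,V_j\}$ *secondary* and the others *primary*. For $j\ge2$, the ball $V_j$ has position $(j-1)d+2$ in the list. Hence the number of primary contacts is
$$L=n-1-\Big\lfloor\frac{n-2}{d}\Big\rfloor=n-\Big\lceil\frac{n-1}{d}\Big\rceil .$$

Number the primary contacts $e_1,\dots,e_L$ in the order of the list, and give $e_\ell$ level $\ell$. If $e_\ell=\{M_{j-1},M_j\}$ and $V_j$ is present, write $e_\ell^*=\{M_j,V_j\}$ and give it level $\ell$ too. The balls $M_{j-1},M_j,V_j$ will form a row.

Put $\sigma_f=1$ for primary $f$ and $\sigma_f=\frac12$ for secondary $f$. Put $\kappa_\ell=\frac32$ if $e_\ell^*$ exists, and $\kappa_\ell=2$ otherwise. Define
$$A_{ef}=\begin{cases}
2,& e=f,\\
-1,&\{e,f\}=\{e_\ell,e_\ell^*\}\text{ for some }\ell,\\
-\kappa_\ell/\sigma_f,& e=e_\ell,\ \ \ell(f)<\ell,\ \text{ and } e,f\text{ share a ball},\\
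0,&\text{otherwise.}
\end{cases}\tag{3}$$

Three propositions are needed. The first finds an $A$-motion, and the other two show that $A$ is realizable.

**Proposition 2.** *The gaps $g_{e_\ell}=\varphi_\ell$ and $g_{e_\ell^*}=\psi_\ell$ form an $A$-motion on $[2^{-L-1},1-2^{-L-1}]$ with at least $2^L-1$ collisions.*

*Proof.* Two contacts can only meet at a ball $M_j$ with $j\ge1$. If $e_k=\{M_{j-1},M_j\}$, then the contacts at $M_j$ are
$$e_k^*,\ e_k,\ e_{k+1},\dots,\ e_{k+r}$$
for some $0\le r\le d-1$. The contact $e_k^*$ is absent only if $k=1$ or if $M_j$ is the last ball of the list. The corresponding zero sets are
$$U_{k-1},\ T_k,\ T_{k+1},\dots,\ T_{k+r}.$$
They are pairwise disjoint. Since $A$ vanishes on disjoint contacts, condition 1 of Definition 2 follows.

Let $k<\ell\le k+r$. The contacts of lower level that meet $e_\ell$ are those preceding it in the first display. Their zero sets partition $U_{\ell-1}$, also when $k=1$, because $U_0=\emptyset$. At each time in $U_{\ell-1}$, exactly one such contact $f$ collides, and it contributes $A_{e_\ell f}\,\sigma_f=-\kappa_\ell$ to (1). Neither $e_1$ nor any secondary contact meets a contact of lower level. Thus every level receives exactly the kicks required by Proposition 1.

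All zeros lie in the interior of the stated interval, and the primary contacts alone have $\sum_{\ell\le L}2^{\ell-1}=2^L-1$ of them. ∎

We next place the balls on a staircase. Let $\mathbf u_1,\dots,\mathbf u_d$ be the standard basis. Put $\mathbf w_j=\mathbf u_1$ for odd $j$ and $\mathbf w_j=\mathbf u_2$ for even $j$. Identifying balls with their centres, define the *base configuration* by
$$M_0=0,\qquad M_j=M_{j-1}+\mathbf w_j,\qquad V_j=M_j+\mathbf w_j,\qquad P_{j,i}=M_j+(-1)^j\mathbf u_i .$$

**Proposition 3.** *The centres of the base configuration are distinct points of $\mathbb Z^d$. The pairs at distance one are the contacts and the pairs $\{V_j,M_{j+2}\}$.*

*Proof.* The points $M_j$ and $V_j$ lie in the plane of the first two coordinates. The sum and difference of these coordinates are as follows.

| | $j$ even | $j$ odd |
|---|---|---|
| $M_j$ | $(j,\,0)$ | $(j,\,1)$ |
| $V_j$ | $(j+1,\,-1)$ | $(j+1,\,2)$ |

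These labels are distinct. Two lattice points of the plane are at distance one exactly when both entries of their labels differ by one. This leaves the pairs $\{M_j,M_{j+1}\}$, $\{V_j,M_j\}$ and $\{V_j,M_{j+2}\}$.

The point $P_{j,i}$ is at distance at least $\sqrt2$ from every lattice point of this plane other than $M_j$, and from every $P_{j',i'}$ with $i'\ne i$. Its distance from $P_{j',i}$ is at least $2$ if $j-j'$ is odd. It equals $|M_j-M_{j'}|\ge\sqrt2$ if $j-j'$ is even and nonzero. ∎

The pairs $\{V_j,M_{j+2}\}$ are unwanted, and a careless perturbation would make them overlap. The angles demanded by (3) are obtuse, however, and this pulls them apart.

**Proposition 4.** *The matrix (3) is realizable in $\mathbb R^d$.*

*Proof.* We use the following observation. Suppose that $b_1,\dots,b_s$ converge to orthonormal vectors as $\varepsilon\to0$, that $b$ is a fixed unit vector orthogonal to their limits, and that $c_1,\dots,c_s\to0$. Then there is a unit vector converging to $b$ whose inner product with each $b_i$ is $c_i$. To obtain it, take the vector $z$ in the span of the $b_i$ with these inner products, so that $z\to0$. Then add $\sqrt{1-|z|^2}$ times the normalized component of $b$ orthogonal to that span.

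We construct configurations converging to the base configuration, in which all contacts have length one and
$$\Gamma_{ef}=A_{ef}\,\varepsilon^{\ell(e)-\ell(f)}\quad\text{whenever $e,f$ share a ball and $\ell(e)>\ell(f)$.}\tag{4}$$

Keep $M_0,M_1$ fixed, and suppose that all balls up to $M_j$ have been placed. Let $a_0$ be the unit vector from $M_j$ to $M_{j-1}$. We must choose the directions $a_1,\dots,a_r$ of the other primary contacts at $M_j$, and the direction $a^*$ towards $V_j$ if that ball is present. In the base configuration, $a_0,\dots,a_r$ are orthonormal and $a^*=-a_0$.

By the observation, we can choose $a_1,\dots,a_r$ in turn, giving each $a_i$ the inner products with $a_0,\dots,a_{i-1}$ that (4) prescribes. We then choose $a^*$ with the prescribed inner products with $a_1,\dots,a_r$. All these vectors converge to their base values. In particular $\langle a^*,a_0\rangle\to-1$. This places group $j$, and by induction all the balls. Condition 3 of Definition 3 follows.

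For condition 1, by Proposition 3 only the pairs $\{V_j,M_{j+2}\}$ need attention. With the unit vector $a=M_{j+1}-M_j$ we have
$$|M_{j+2}-V_j|\ \ge\ \langle M_{j+2}-V_j,a\rangle\ =\ 1-\cos\angle V_jM_jM_{j+1}-\cos\angle M_jM_{j+1}M_{j+2}.$$
Both cosines are negative by (3) and (4), so the distance exceeds one.

For condition 2, suppose that $\sum_e\lambda_eN_e=0$. The block of a ball that is a leaf of the tree shows that $\lambda_e=0$ for its only contact. Removing leaves one at a time gives $\lambda=0$. ∎

Before stating the theorem, we show how these pieces fit together in a small case.

**Example 1.** Take $d=2$ and $n=7$. The base configuration is
$$M_0=(0,0),\ M_1=(1,0),\ M_2=(1,1),\ V_2=(1,2),\ M_3=(2,1),\ V_3=(3,1),\ M_4=(2,2).$$
The perturbed angles and the limiting collision times are:

| contact | level | cosines with lower levels | collision times |
|---|---|---|---|
| $M_0M_1$ | 1 | none | $1/2$ |
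| $M_1M_2$ | 2 | $-\frac32\varepsilon$ with $M_0M_1$ | $1/4,\ 3/4$ |
| $M_2V_2$ | 2 | none | $1/2$ |
| $M_2M_3$ | 3 | $-\frac32\varepsilon$ with $M_1M_2$, $-3\varepsilon$ with $M_2V_2$ | odd multiples of $1/8$ |
| $M_3V_3$ | 3 | none | $1/4,\ 1/2,\ 3/4$ |
| $M_3M_4$ | 4 | $-2\varepsilon$ with $M_2M_3$, $-4\varepsilon$ with $M_3V_3$ | odd multiples of $1/16$ |

The four levels have $1$, $3$, $7$ and $15$ collisions. The discs $V_2$ and $M_4$ are separated by a gap of at least $\frac92\varepsilon$. The amplitude of the motion is far smaller, so they do not meet during these collisions.

We can now state the main result, which answers Problem 1.

**Theorem 1.** *For all $n\ge2$ and $d\ge2$,*
$$\mathcal C(n,d)\ \ge\ 2^{\,n-\lceil (n-1)/d\rceil}-1 .$$
*In particular, $n$ discs of equal mass and radius in the plane can undergo at least $2^{\lceil n/2\rceil}-1$ collisions.*

*Proof.* By Proposition 4 the matrix (3) is realizable, and by Proposition 2 it has a motion with at least $2^L-1$ collisions. Apply Lemma 3. For $d=2$ we have $L=\lceil n/2\rceil$. ∎

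For $60$ discs, the bound $n^3/27$ gives $8000$ collisions, while Theorem 1 gives more than $10^9$. In $\mathbb R^3$, the theorem raises the base of the exponential from $2^{1/2}$ to $2^{2/3}$.

## 5 A special class of configurations

A tree has fewer contacts than balls, which keeps the bound of Theorem 1 below $2^n$. In this section we consider configurations with many more contacts, all meeting at nearly right angles. Each ball then serves many levels.

**Example 2.** This is the mechanism of Burago and Ivanov (2021). Let $f_0,\dots,f_r$ be contacts at one ball, with $r\ge1$. Suppose that $f_0$ collides with unit speed at the times $Z_0=\theta+\tau\mathbb Z$. For $1\le i\le r$ put
$$Z_i=\theta+2^{-i}\tau(2\mathbb Z+1),\qquad g_{f_i}(t)=\operatorname{dist}(t,Z_i),\qquad A_{f_if_j}=-2\quad(0\le j<i).$$
The sets $Z_0,\dots,Z_r$ are disjoint, and the local maxima of $g_{f_i}$ are the points of $Z_0\cup\dots\cup Z_{i-1}$. Hence $g_{f_i}$ satisfies (1). The last contact collides along an arithmetic progression with difference $2^{1-r}\tau$. Each of the $r-1$ intermediate contacts has halved the difference.

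We repeat this step along a *trail*, that is, a walk that uses no edge twice.

**Proposition 5.** *Let a graph with edge set $E$ contain a trail with at least two edges. Suppose that there are $q$ edges outside the trail, and that each meets a vertex at which the trail passes from one edge to the next. Then there are distinct levels $\ell(e)$, a matrix $A$, and an $A$-motion with at least $2^q$ collisions, such that an off-diagonal entry $A_{ef}$ is nonzero only if $e,f$ share a vertex and $\ell(f)<\ell(e)$.*

*Proof.* We work on $(-\frac12,\frac12)$. Give the first edge of the trail the gap $\operatorname{dist}(t,\mathbb Z)=|t|$, which satisfies (1) without kicks.

Now follow the trail. Suppose that it enters a vertex by an edge $f_0$ and continues. Let $f_1,\dots,f_{r-1}$ be the edges at this vertex that lie outside the trail and have not yet been treated, and let $f_r$ be the next edge of the trail. Define their gaps and their rows of $A$ as in Example 2, with all other off-diagonal entries zero. Every edge is treated exactly once, and we number the levels in the order of treatment. By Example 2, both conditions of Definition 2 hold.

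The last edge of the trail has zeros spaced $2^{-q}$ apart, so at least $2^q-1$ of them lie in $(-\frac12,\frac12)$. The first edge has one more. Finally, restrict to a closed subinterval containing all zeros in its interior. ∎

It remains to find a configuration with many contacts whose right angles can be perturbed independently.

**Theorem 2.** *Let $D\ge6$ be even and let $B=\binom{2D}{D}$. If $d\ge33D^2$ and $n\ge B+1$, then*
$$\log_2\mathcal C(n,d)\ \ge\ \Big(\frac D2-2\Big)B\,\Big\lfloor\frac n{B+1}\Big\rfloor .$$

*Proof.* Put $k=\lfloor n/(B+1)\rfloor$. We use $k(B+1)$ balls and put the others far away.

*The graph.* Let $H$ be the graph on the vectors in $\{0,1\}^{2D-1}$ with coordinate sum $D-1$ or $D$, two of which are adjacent if they differ in one coordinate. It is connected and $D$-regular, and has $B$ vertices.

Fix a spanning tree of $H$, and repeatedly delete the edges of a cycle that uses no tree edge. This ends with a connected spanning subgraph that has even degrees and at most $2(B-1)$ edges. An Euler circuit of this subgraph visits every vertex and omits at least $(D/2-2)B$ edges of $H$.

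Let $m=2D+1$, and fix a vertex $s$ of $H$ with sum $D-1$. Our graph has the following vertices in $\mathbb Z^m$, for $0\le j<k$:
$$(h,\,j,\,-j)\quad\text{for } h\in H,\qquad\text{and}\qquad(s,\,j+1,\,-j).$$
Two vertices are adjacent if their distance is one. All coordinate sums are $D-1$ or $D$.

Start at $(s,0,0)$, run through the circuit in the first copy of $H$, pass through $(s,1,0)$ to $(s,1,-1)$, and continue in this way, ending at $(s,k,1-k)$. This trail satisfies the hypothesis of Proposition 5 with $q\ge k(D/2-2)B$. Let $A$ be the resulting matrix.

*A colouring.* By Bertrand's postulate there is a prime $p$ with $2D<p<4D$. As in the standard construction of Sidon sets (Erdős and Turán, 1941), give a vertex $z$ the colour
$$\chi(z)=\Big(\sum_iz_i,\ \ \sum_i i\,z_i \bmod p,\ \ \sum_i i^2z_i \bmod p\Big).$$
There are at most $2p^2$ colours.

Distinct vertices at graph distance at most four have distinct colours. Indeed, if they have the same coordinate sum, their difference has the form $\mathbf u_i+\mathbf u_j-\mathbf u_{i'}-\mathbf u_{j'}$, with repeated indices allowed. Equal colours give $i+j\equiv i'+j'$ and, as $p$ is odd, $ij\equiv i'j'$ modulo $p$. Since $m\le p$, the multisets $\{i,j\}$ and $\{i',j'\}$ coincide, and the difference is zero.

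*The configuration.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the hyperplane with coordinate sum zero. Let $c=1/m$, and choose orthonormal vectors $\mathbf b_\chi\in\mathbb R^{2p^2}$ indexed by the colours. Place the ball $z$ at
$$x_z=\frac{\big(\Pi z,\ \sqrt c\;\mathbf b_{\chi(z)}\big)}{\sqrt{1+c}} .$$
The dimension is $m+2p^2\le33D^2$. Writing $\mathbb I$ for an indicator, we have
$$(1+c)\,|x_z-x_{z'}|^2=|z-z'|^2-c\,\mathbb I(\text{the sums differ})+2c\,\mathbb I(\text{the colours differ}).$$
Hence adjacent vertices are placed at distance $1$, and vertices at graph distance two are placed at distance $\sqrt2$. Every nonadjacent pair has squared distance at least $(2-c)/(1+c)>1$. So the touching pairs are the edges of the graph, and they meet at right angles.

*Perturbing the angles.* Let $F$ map a configuration to the list of squared distances of all pairs at graph distance one or two. We claim that the derivative of $F$ at $x$ is surjective.

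Fix such a pair $\{a,b\}$. The vertices within graph distance two of $a$, including $a$, have distinct colours. So the vectors $x_a-x_z$, where $z\neq a$ ranges over these vertices, are linearly independent. Move $x_a$ alone, in a direction orthogonal to all of them except $x_a-x_b$. To first order this changes the entry $\{a,b\}$ of $F$ and no other, which proves the claim.

Two vertices at graph distance two have exactly one common neighbour, namely their coordinatewise maximum if their sum is $D-1$, and their minimum if it is $D$. Such pairs $\{a,b\}$ therefore correspond bijectively to pairs of contacts $e=\{z,a\}$, $f=\{z,b\}$. Name these so that $\ell(e)>\ell(f)$. By the submersion theorem, there are configurations $x^\varepsilon\to x$ in which all contacts have length one and
$$|x^\varepsilon_a-x^\varepsilon_b|^2=2-2A_{ef}\,\varepsilon^{\ell(e)-\ell(f)}$$
for all these pairs.

By the law of cosines, $\Gamma_{ef}=A_{ef}\varepsilon^{\ell(e)-\ell(f)}$, which gives condition 3 of Definition 3. The other gaps stay positive by continuity. The vectors $N_e$ are independent because the derivative of $F$ remains surjective near $x$. Thus $A$ is realizable, and Lemma 3 gives $\mathcal C(n,d)\ge2^q$. ∎

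## 6 Discussion and conclusions

We have shown that a system of hard discs can carry out, with time as its input, the folding by which a deep rectifier network multiplies its linear regions. It follows that the line is the only Euclidean space in which the number of collisions of equal balls is polynomially bounded. Together with the upper bound of Burdzy (2022), Theorem 1 gives
$$\log\mathcal C(n,d)=n^{1+o(1)}\qquad\text{for every fixed } d\ge2 .$$

The motions are delicate, since the collision speeds decrease by a factor of about $\varepsilon$ from each level to the next. We make no claim about typical initial states.

Two gaps remain. For fixed $d$, we do not know whether $\log\mathcal C(n,d)$ has order $n$, order $n\log n$, or something in between. Theorem 2 shows that if a bound $K_d^{\,n}$ holds, then $K_d\ge2^{\Omega(\sqrt d)}$. When the dimension is unrestricted, the logarithm of the maximum lies between $\Omega(n\log n)$ and the bound $O(n^2\log n)$ of Burago et al. (1998).

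## A Asymptotics

Here we derive the growth rates quoted in the abstract.

**Proposition 6.**

- *For every fixed $d\ge2$,*
$$\liminf_{n\to\infty}\frac{\log_2\mathcal C(n,d)}n\ \ge\ \max\Big\{1-\frac1d,\ \frac{\sqrt d}{12}-4\Big\}.$$
- *If $d\ge9(\log_2n)^2$, then $\mathcal C(n,d)\ge n^{(1/4-o(1))n}$ as $n\to\infty$.*

*Proof.* The term $1-1/d$ comes from Theorem 1. For the other term we may assume $\sqrt d>48$. Let $D$ be the largest even integer with $33D^2\le d$. Then $D\ge8$ and $D>\sqrt d/6-2$. By Theorem 2, the lower limit is at least
$$\Big(\frac D2-2\Big)\frac B{B+1}\ \ge\ \frac D2-3\ >\ \frac{\sqrt d}{12}-4 .$$

For the second claim, let $D$ be the largest even integer with $4^D\le n/\log_2n$. Then $D=(\frac12-o(1))\log_2n$ and $33D^2\le9(\log_2n)^2$. Since $B\to\infty$ and $B+1\le4^D=o(n)$, we have $B\lfloor n/(B+1)\rfloor=(1-o(1))n$. Theorem 2 now gives $\log_2\mathcal C(n,d)\ge(\frac14-o(1))\,n\log_2n$. ∎

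## References

R. K. Alexander. *The infinite hard sphere system.* PhD thesis, University of California, Berkeley, 1975.

D. Burago, S. Ferleger, and A. Kononenko. Uniform estimates on the number of collisions in semi-dispersing billiards. *Annals of Mathematics*, 147, 1998.

D. Burago and S. Ivanov. Examples of exponentially many collisions in a hard ball system. *Ergodic Theory and Dynamical Systems*, 41, 2021.

K. Burdzy. An improved upper bound on the number of billiard ball collisions. *Communications in Mathematical Physics*, 391, 2022.

K. Burdzy and M. Duarte. A lower bound for the number of elastic collisions. *Communications in Mathematical Physics*, 372, 2019.

I. P. Cornfeld, S. V. Fomin, and Ya. G. Sinai. *Ergodic Theory.* Springer, 1982.

P. Erdős and P. Turán. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society*, 16, 1941.

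G. A. Galperin. On systems of locally interacting and repelling particles moving in space. *Trudy Moskovskogo Matematicheskogo Obshchestva*, 43, 1981.

R. Pascanu, G. Montúfar, and Y. Bengio. On the number of response regions of deep feedforward networks with piecewise linear activations. arXiv:1312.6098, 2013.

L. N. Vaserstein. On systems of particles with finite-range and/or repulsive interactions. *Communications in Mathematical Physics*, 69, 1979.
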